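# ℓ₁ Minimization with an Arbitrary Norm Fit in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized first order methods solve ℓ₁ minimization problems quickly when the residual is measured in the uniform or the Euclidean norm. We treat an arbitrary norm, accessible only through its subgradients. For an $m\times n$ matrix and relative accuracy $\nu$, our method uses $\tilde O(\nu^{-2})$ subgradients and $\tilde O(mn+Km\nu^{-2})$ arithmetic operations, where $K\le m$ is the squared type 2 constant of the norm. Thus, up to logarithms, the accuracy-dependent part of the cost does not involve the number of variables. For norms invariant under sign changes of coordinates we also obtain the bound $\tilde O(\mathrm{nnz}(A)+(m+n)\nu^{-2})$. The accuracy of the output is certified. Both results rest on a bound on the quadratic variation of a Mirror Descent trajectory at every time scale.

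## 1 Introduction

The subject of this paper is the problem

$$\mathrm{Opt}=\min_x\{\|x\|_1:\ \|Ax-b\|\le\delta\}\qquad[A=[A_1,\dots,A_n]\in\mathbf R^{m\times n},\ m,n\ge2],\tag{1}$$

where $\|\cdot\|$ is an *arbitrary* norm with conjugate $\|\cdot\|_*$. The norm is given by an oracle which, on input $r$, returns $y$ with $\|y\|_*\le1$ and $\langle y,r\rangle=\|r\|$. We are also given numbers $\alpha\ge\max_j\|A_j\|$ and $K\ge1$ such that

$$\mathbf E\Big\|\sum\nolimits_l\pm v_l\Big\|\le\Big(K\sum\nolimits_l\|v_l\|^2\Big)^{1/2}\tag{2}$$

for all finite families $v_l\in\mathbf R^m$, with independent uniform signs. The value $K=m$ is always admissible. A norm is *absolute* if it depends only on the magnitudes of the coordinates.

Following Juditsky, Kılınç Karzan and Nemirovski [16], we call $x$ an *$\epsilon$-solution* if

$$\|x\|_1\le\mathrm{Opt}\quad\&\quad\|Ax-b\|\le\delta+\epsilon,$$

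and we call $\nu=\epsilon/(\alpha\,\mathrm{Opt})$ the relative accuracy. We assume $\|b\|>\delta+\epsilon$, since otherwise $x=0$ is an $\epsilon$-solution. Then $\nu<1$. The notation $\tilde O$ hides factors polynomial in $\ln(mn/\nu)$. Real arithmetic, elementary functions and uniform random numbers have unit cost. Our results can be summarized as follows.

**Proposition 1.1** *Let (1) be feasible. There are randomized algorithms whose output is always an $\epsilon$-solution and which, for every $\chi\in(0,1/2]$, terminate with probability $\ge1-\chi$ after $\tilde O(\nu^{-2})\ln(1/\chi)$ oracle calls and*

(i) *for an arbitrary norm,*
$$\tilde O\Big(mn+\frac{Km}{\nu^2}\Big)\ln(1/\chi)\ \text{ operations};$$

(ii) *for an absolute norm, with $A$ given by its $\mathrm{nnz}(A)$ nonzero entries,*
$$\tilde O\Big(\mathrm{nnz}(A)+\frac{m+n}{\nu^2}\Big)\ln(1/\chi)\ \text{ operations}.$$

Proposition 1.1 of [16] covers two norms and requires $\delta$ to be small. It gives $\tilde O((m+n)\nu^{-2})$ operations for the uniform fit and $\tilde O(mn+(m+n)\nu^{-2})$ for the Euclidean fit. Item (ii) extends the second bound to all absolute norms and all $\delta$. Item (i) deletes the term $n\nu^{-2}$ from it, for every norm with polylogarithmic $K$.

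For a norm given by an oracle, the best earlier bound known to us comes from Mirror Descent [22] or cutting planes. These need $\tilde O(\min[\nu^{-2},m])$ products with $A$ and $A^T$. In our bounds the work proportional to the size of $A$ equals that of polylogarithmically many products. One pass over $A$ is unavoidable, even when $K=1$ (Section 2.3).

More is known for particular $\ell_p$ norms, through algorithms for the underlying matrix games.

- For $p\ge2$ there are sublinear methods with $\tilde O((m+n)\nu^{-2})$ operations [14, 11, 20].
- For $p=1$ the bounds $\tilde O(\mathrm{nnz}(A)/\nu)$ and $\tilde O(\mathrm{nnz}(A)+(m+n)\nu^{-2})$ are due to [24] and [15].
- For $p\in\{2,\infty\}$ one has $\tilde O(mn+\sqrt{mn(m+n)}/\nu)$ operations [8], $\tilde O(mn+n(m/\nu)^{2/3}+m\nu^{-2})$ operations [7], and $\tilde O(\nu^{-2/3})$ matrix-vector products [18].
- Linear programs with $m\le n$ equality constraints take $\tilde O(mn+m^{2.5})$ operations [4].

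These methods exploit the specific norm, and in parts of the parameter range they remain faster than ours. In other parts, (i) is below all of these bounds even for the Euclidean and uniform fits. An example is $n=m^{1.2}$, $\nu=m^{-0.6}$. Our main point, however, is that no explicit description of the norm is needed. As a complement, Section 4.2 sharpens the sublinear bound of [16] for the uniform fit.

Our method is Mirror Descent with a distance-generating function that combines the entropy and the logarithmic barrier; such combinations appear in [6]. We compare the iterates with earlier iterates, as in [23], and deduce that the trajectory has polylogarithmic quadratic variation on every dyadic time grid. Multiscale control of movement is also central in [18], where it is obtained for a proximal point method.

The variation bound allows us to use two known devices.

- Products with $A$ are assembled from sampled increments over dyadic intervals. See [2, 7] for dyadic estimators and [8, 9] for sampling of increments.
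- Products with $A^T$ are replaced by sketches which detect the few coordinates that have moved. This technique comes from interior point methods [3, 12].

Section 2 states the saddle point problem behind (1) and gives examples. Section 3 presents the algorithm and its two implementations. Section 4 returns to (1). The appendix contains the proofs. We have not optimized constants or logarithms, and we report no experiments.

## 2 Problems and Goals

### 2.1 A Bilinear Saddle Point Problem

#### 2.1.1 The problem

Consider

$$\mathrm{SV}=\min_{\|u\|_1\le1}\max_{y\in Y}\ \langle y,Du-\beta\rangle.\tag{$\mathcal S$}$$

The primal and dual objectives and the residual of a feasible pair are

$$\overline\phi(u)=\max_{y\in Y}\langle y,Du-\beta\rangle,\qquad\underline\phi(y)=-\langle y,\beta\rangle-\|D^Ty\|_\infty,\qquad\epsilon_{\rm sad}(u,y)=\overline\phi(u)-\underline\phi(y).$$

We have $\underline\phi(y)\le\mathrm{SV}\le\overline\phi(u)$.

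#### 2.1.2 Assumptions and goal

The columns of $D\in\mathbf R^{m\times n}$ have norm at most 1. The set $Y$ is a nonempty convex compact subset of the unit ball of $\|\cdot\|_*$, given by an oracle that maximizes linear forms over it. No prox-mapping on $Y$ is assumed.

We seek a pair with small residual. The residual of a given pair can be computed exactly by one oracle call, one product with $D$ and one with $D^T$.

### 2.2 Application examples

If a norm is within a factor $c$ of a Euclidean norm, then (2) holds with $K=c^2$. So $K=1$ for Euclidean norms, and $K=m$ for every norm by John's theorem. For $\ell_p$ and Schatten $p$-norms with $2\le p\le\infty$ one can take $K=O(\ln m)$ [17].

*Spectral fit.* Let the $A_j$ and $b$ be $d\times d$ matrices, with the residual measured in the operator norm. The oracle is a singular value decomposition. Charging $O(d^3)$ for it, we get $\tilde O(nd^2+d^3\nu^{-2})$ operations. The same bound holds for the nuclear norm, where $K=d$. For the operator norm, Mirror Prox [21] needs $\tilde O((nd^2+d^3)/\nu)$ operations, and the bound for entry sampling [13] has a term as large as $nd\nu^{-2}$.

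*Robust and structured fits.* All $\ell_p$ norms with $1\le p\le\infty$, sums of the $k$ largest magnitudes, and mixed group norms are absolute and have oracles of cost $\tilde O(m)$. For them, item (ii) bounds the entire running time. Norms defined by Lovász extensions of monotone submodular functions are also absolute, with the greedy algorithm as the oracle.

If the norm is absolute and $m\le n$, we can use (ii) when $m\ge\nu^{-2}$ and (i) otherwise. This gives $\tilde O(mn+\nu^{-6})$ operations.

### 2.3 The matrix has to be read

Take the Euclidean norm $\|r\|^2=(\mathbf 1^Tr)^2+\|r\|_2^2/64$. Let $b=e_1$, $\delta=1/4$, $\epsilon=1/5$ and $A=e_ie_j^T$, with $(i,j)$ uniformly random. The point $e_j$ is feasible, so $\mathrm{Opt}\le1$, and $\nu\ge1/6$ for $\alpha=\|e_1\|$.

An $\epsilon$-solution has $x_j\ge0.55$ and $\|x\|_1\le1$, so it reveals $j$. An algorithm that inspects at most $mn/4$ entries therefore succeeds with probability at most $1/4+1/n$. Hence the term $mn$ in Proposition 1.1(i) cannot be reduced.

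## 3 Solving the Bilinear Saddle Point Problem

### 3.1 The Setup

Let $N=2n$, $C=[D,-D]$ and $B=[C;\mathbf 1^T]\in\mathbf R^{(m+1)\times N}$. Equip $\mathbf R^{m+1}$ with the norm $\|[r;r_0]\|_+=\|r\|+|r_0|$, and set

$$f([r;r_0])=\max_{y\in Y,\ 0\le\lambda\le1}\{\langle y,r-\beta\rangle+\lambda(r_0-1)\},\qquad F(x)=f(Bx),\quad x\ge0.\tag{3}$$

The function $f$ is 1-Lipschitz with respect to $\|\cdot\|_+$. Put $u(x)=[I,-I]x/\max[1,\mathbf 1^Tx]$. Since $\|Du(x)-Cx\|\le[\mathbf 1^Tx-1]_+$,

$$\mathrm{SV}\le\overline\phi(u(x))\le F(x)\qquad\forall x\ge0.\tag{4}$$

We can therefore work on the orthant and never normalize the iterates.

Fix a positive probability vector $\mu\in\mathbf R^N$ with $\mu_j=\mu_{n+j}$, so that $B\mu=[0;1]$. Our distance-generating function is

$$\omega(x)=\sum_j\mu_jh(x_j/\mu_j),\qquad h(s)=\begin{cases}s\ln s-s+1,&s\ge1,\\ s-1-\ln s,&0<s\le1.\end{cases}$$

Its Bregman distance is $V_x(x')=\omega(x')-\omega(x)-\langle\nabla\omega(x),x'-x\rangle$. The relation $\theta=\nabla\omega(x)$ reads

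$$x_j=\mu_j\psi(\theta_j),\qquad\psi(\theta)=\begin{cases}e^\theta,&\theta\ge0,\\(1-\theta)^{-1},&\theta\le0.\end{cases}\tag{5}$$

Note that $(\ln\psi)'=1/\rho$, where $\rho(\theta)=\max[1,1-\theta]$. We measure movement in the metric $d$ given by

$$d^2(x,x')=\sum_j\Big(\sqrt{x_j}-\sqrt{x'_j}\Big)^2+\sum_j\mu_j\min\big[1,\ln^2(x_j/x_j')\big].\tag{6}$$

The first sum will control sampling errors, and the second the cost of bookkeeping.

The number of steps is $T=2^J$, $J\ge1$. We set

$$\eta=\frac1{12\sqrt T},\qquad\Omega=1+\ln\frac{T}{\min_j\mu_j}.$$

In this section and its proofs, $\tilde O$ hides factors polynomial in $\ln(mnT)$.

### 3.2 The Algorithm

The algorithm generates $\theta_0=0,\theta_1,\dots,\theta_T$ and the points $x_t$ related to them by (5). We write $S_t=\mathbf 1^Tx_t$.

#### 3.2.1 Windows and reference values

A *window of level $l$*, $0\le l<J$, is an interval $(s,t]\subset(0,T]$ of length $2^l$ with $s$ divisible by $2^l$. There are fewer than $2T$ windows.

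Each coordinate has a reference value $\bar\theta_j$, initially 0. To *refresh* $j$ at time $t$ is to set $\bar\theta_j=\theta_{t,j}$. Call $j$ *idle* in a window $(s,t]$ if it is not refreshed at times $s+1,\dots,t-1$. Using the reference values in force just before time $t$, define the window's vector $v$ by

$$v_j=\frac{\theta_{t,j}-\theta_{s,j}}{\rho(\bar\theta_j)}\ \text{ for idle }j,\qquad v_j=0\ \text{ otherwise}.$$

The refresh rule is:

> **[R]** Coordinate $j$ is refreshed at time $t$ if and only if $|v_j|\ge1/(8J)$ for some window ending at $t$.

Let $\bar x_{t,j}=\mu_j\psi(\bar\theta_j)$, taken after the refreshes at time $t$. Let $n_j$ be the total number of refreshes of $j$.

**Lemma 3.1** (i) *After the refreshes at time $t<T$, we have $|\theta_{t,j}-\bar\theta_j|\le\rho(\bar\theta_j)/4$ for all $j$, and $x_t/2\le\bar x_t\le2x_t$.*

(ii) *For every window $(s,t]$ with $t<T$ and every $j$,*
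$$\min[\tfrac14,|v_j|]\le\tfrac32\min\big[1,|\ln(x_{t,j}/x_{s,j})|\big].$$

(iii) *$\sum_j\mu_jn_j\le144J^2\sum_{(s,t]}d^2(x_s,x_t)$, the sum being over all windows.*

#### 3.2.2 A step

Step $t=0,\dots,T-1$ has three parts.

1. If $t=0$, set $w_0=[0;1]$. Otherwise apply **[R]**, let $L=L(t)$ be the largest power of 2 dividing $t$, and let $s=t-L$. Draw an estimate $\zeta_t$ of $B(x_t-x_s)$ and set $w_t=w_s+\zeta_t$.
2. With one oracle call, find a maximizer $z_t=[y_t;\lambda_t]$ in (3) at the point $w_t$.
3. Draw an estimate $\hat g_t$ of $g_t=B^Tz_t$ and set $\theta_{t+1}=\theta_t-\eta\hat g_t$.

The output is $\hat u=u(x_\tau)$ and $\hat y=T^{-1}\sum_{t<T}y_t$. Here $\tau$ is drawn in advance, uniformly from $\{0,\dots,T-1\}$.

The estimates must be bounded random vectors that satisfy, conditionally on all that precedes their drawing,

> **[E]** $\displaystyle\mathbf E\|\zeta_t-B(x_t-x_s)\|_+\le\frac1{18J}\sqrt{\frac{S_s+S_t}{L}}\;d(x_s,x_t)$;
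>
> **[G]** $\xi_t=\hat g_t-g_t$ has mean zero, and $\mathbf E\,e^{\pm\eta\xi_{t,j}}\le e^{\eta^2}$ for all $j$.

#### 3.2.3 Efficiency estimate

**Proposition 3.1** *Under* **[E]** *and* **[G]**:

(i) *for every level, the windows $(s,t]$ of this level satisfy $\sum\mathbf E\,d^2(x_s,x_t)\le160\,\Omega$;*

(ii) *$\mathbf E\,\epsilon_{\rm sad}(\hat u,\hat y)\le60\,\Omega/\sqrt T$.*

Item (i) is the key fact. The stepsize permits a displacement of order $L/\sqrt T$ in $L$ steps. By (i), the typical displacement is only $\tilde O(\sqrt{L/T})$, as for a random walk. This holds although $f$ is nonsmooth and the answers $y_t$ may jump arbitrarily within $Y$.

Both implementations sample with the weights $\pi=\bar x_s+\bar x_t$. Write $\Delta=x_t-x_s$. Lemma 3.1(i) and the inequality $(a-a')^2\le2(a+a')(\sqrt a-\sqrt{a'})^2$ give

$$\Big(\sum\nolimits_j\pi_j\Big)\Big(\sum\nolimits_j\Delta_j^2/\pi_j\Big)\le8(S_s+S_t)\,d^2(x_s,x_t).\tag{7}$$

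### 3.3 Implementation for an arbitrary norm

Take $\mu$ uniform and $\hat g_t=g_t$. The vectors $\theta_t$, $x_t$ and $g_t$ are not formed. We store $Z_t=\sum_{i<t}z_i$ and its values at the starts of the $J$ current windows. Any coordinate $\theta_{t,j}=-\eta\langle B_j,Z_t\rangle$ then costs $O(m)$ operations.

**Estimating increments.** Let $k=\lceil2^{16}KJ^2\rceil$. Draw $kL$ independent indices from the distribution $p=\pi/\mathbf 1^T\pi$. Let $\zeta_t$ be the average of the corresponding vectors $B_j\Delta_j/p_j$.

**Executing [R].** Draw once independent vectors $G_1,\dots,G_N\in\mathbf R^q$ with independent uniform entries $\pm q^{-1/2}$, where $q=\lceil24\ln(80TN)\rceil$. For each level keep a balanced binary tree with leaves $1,\dots,N$. A node with leaf set $I$ stores the $q\times(m+1)$ matrix

$$M_I=\sum G_jB_j^T/\rho(\bar\theta_j).$$

The sum is over those $j\in I$ which are so far idle in the level's current window.

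When a window $(s,t]$ ends, we have $-\eta M_I(Z_t-Z_s)=\sum_{j\in I}G_jv_j$. Starting at the root, we descend through every node at which this vector has squared Euclidean norm at least $\frac12(8J)^{-2}$. At the leaves reached, we compute $v_j$ exactly and apply **[R]**.

The *ideal run* is the run with the same sampling randomness in which **[R]** is executed without error.

**Proposition 3.2** *The ideal run satisfies* **[E]** *and* **[G]**. *There is an event $\mathcal H$ of probability $\ge0.9$ on which the implementation reproduces the ideal run. Its operation count $W$ satisfies $\mathbf E[W1_{\mathcal H}]\le\tilde O(mn+KmT)$.*

### 3.4 Implementation for an absolute norm

Take $\mu_j$ proportional to $1+\mathrm{nnz}(C_j)$. Store $\theta_t$ and $x_t$ explicitly, and check **[R]** directly.

**Estimating gradients.** Set $\hat g_{t,j}=\lambda_t+\sum_i\mathrm{sign}(C_{ij}y_{t,i})\,X_{ij}$, where the $X_{ij}\in\{0,1\}$ are independent with means $|C_{ij}y_{t,i}|$. These are probabilities, because for an absolute norm

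$$\sum\nolimits_i|C_{ij}y_{t,i}|\le\|C_j\|\,\|y_t\|_*\le1.\tag{8}$$

**Estimating increments.** The last coordinate of $\zeta_t$ is $S_t-S_s$. Coordinates corresponding to zero rows of $C$ are 0. For every other row $i$, let

$$p_{ij}=|C_{ij}|\pi_j/(|C|\pi)_i,$$

where $|C|$ is the matrix of magnitudes. Average $C_{ij}\Delta_j/p_{ij}$ over $kL$ independent draws $j\sim p_{i\cdot}$, with $k=2^{16}J^2$. Let $\zeta_{t,i}$ be the median of $q'$ independent such averages, where $q'$ is the least odd integer $\ge\log_2m+2$.

**Proposition 3.3** *This implementation satisfies* **[E]** *and* **[G]**. *Its expected operation count is $\tilde O(\mathrm{nnz}(D)+(m+n)T)$.*

## 4 Solving the ℓ₁ Minimization Problem

### 4.1 The algorithm

We search for Opt in stages. A stage receives a radius $R$ and solves $(\mathcal S)$ with

$$D=A/\alpha,\qquad\beta=b/(\alpha R),\qquad Y=\{y:\|y\|_*\le1\}$$

to accuracy $\gamma=\epsilon/(2\alpha R)$.

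**A. Trials.** Let $T\ge2$ be the least power of 2 with $60\Omega/\sqrt T\le\gamma/4$. A trial runs the algorithm of Section 3 and computes the residual of its output. It is abandoned if its work exceeds ten times the bound of Proposition 3.2 or 3.3. Independent trials are repeated until the residual is at most $\gamma$. The stage then returns $x^R=R\hat u$.

We call $R$ *high* if $\|Ax^R-b\|\le\delta+\epsilon/2$, and *low* otherwise.

**B. Search.** Start with $R_-=\epsilon/\alpha$. While $2R_-$ is found low, double $R_-$. Then set $R_+=2R_-$ and bisect: a low midpoint replaces $R_-$, and a high one replaces $R_+$. Stop when $R_+-R_-\le\epsilon/(2\alpha)$, and output $(R_-/R_+)x^{R_+}$.

**Theorem 4.1** *Let (1) be feasible, with an arbitrary norm and an arbitrary $\delta\ge0$.*

(i) *The algorithm stops with probability 1, and its output is an $\epsilon$-solution.*

(ii) *There are at most $2\log_2(1/\nu)+3$ stages.*

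(iii) *With probability $\ge1-\chi$ there are $O(\ln(2/\nu)+\ln(1/\chi))$ trials in total. A trial makes $\tilde O(\nu^{-2})$ oracle calls. It takes $\tilde O(mn+Km\nu^{-2})$ operations with the implementation of Section 3.3. For an absolute norm, it takes $\tilde O(\mathrm{nnz}(A)+(m+n)\nu^{-2})$ operations with that of Section 3.4.*

Proposition 1.1 follows at once.

### 4.2 A complement on the uniform fit

For the uniform fit, the method of [16] does not read the whole matrix, so Theorem 4.1 does not supersede it. Its step count can be sharpened by a separate, elementary argument. This combines the coupling of [14, 19] with second order multiplicative weights [10].

**Proposition 4.1** *Let $\|\cdot\|=\|\cdot\|_\infty$ and $2\delta\le\|b\|_\infty$. Suppose we know $\sigma$ such that some optimal solution $x_*$ satisfies*

$$\mathrm{Opt}\cdot\max_i\sum\nolimits_jA_{ij}^2|x_{*j}|\le\sigma^2.\tag{9}$$

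*Then, with probability $\ge1-\chi$, an $\epsilon$-solution is found in $\tilde O(\nu^{-1}+\sigma^2/\epsilon^2)\ln(1/\chi)$ steps. Each step reads one row and at most one column of $A$ and takes $O(m+n)$ operations.*

The left side of (9) never exceeds $(\alpha\,\mathrm{Opt})^2$, which corresponds to the count $\nu^{-2}$ of [16]. Suppose the rows of $A$ have Euclidean norm $O(\alpha)$ and $x_*$ has $k$ nonzero entries of comparable size. Then the left side is $O((\alpha\,\mathrm{Opt})^2/k)$, and the count drops by a factor of order $\min[k,1/\nu]$.

## A Appendix: Proofs

### A.1 Proof of Lemma 3.1

Write $\bar\rho=\rho(\bar\theta_j)$, and note that $\rho$ is 1-Lipschitz.

(i) Let $t_0\le t$ be the time of the last refresh of $j$, or 0 if there was none. The interval $(t_0,t]$ is a disjoint union of at most $2J$ windows. Coordinate $j$ is idle in each of them and is not refreshed at its end. So $\theta_j$ changes by less than $\bar\rho/(8J)$ over each, and $|\theta_{t,j}-\bar\theta_j|\le\bar\rho/4$.

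Between these two values, $\rho\ge3\bar\rho/4$. Hence $|\ln(x_{t,j}/\bar x_{t,j})|\le1/3<\ln2$.

(ii) We may assume $j$ is idle, so that $|\theta_{s,j}-\bar\theta_j|\le\bar\rho/4$. Move from $\theta_{s,j}$ towards $\theta_{t,j}$ by the distance $\bar\rho\min[\frac14,|v_j|]$. On this segment $\rho\le3\bar\rho/2$, so $\ln\psi$ changes by at least $\frac23\min[\frac14,|v_j|]$. This number is below 1, and $\psi$ is monotone, which proves the claim.

(iii) By (ii), a window that triggers a refresh of $j$ has $\min[1,|\ln(x_{t,j}/x_{s,j})|]\ge1/(12J)$. Square, multiply by $\mu_j$ and sum. □

### A.2 Proof of Proposition 3.1

Write $V_t=V_{x_t}$ and $e_t=\|w_t-Bx_t\|_+$. Set

$$a_t=\mathbf EF(x_t)-\mathrm{SV},\qquad c_t=\mathbf E[2\eta e_t+8\eta^2S_t],\qquad Q=\Omega+\sum_{t<T}c_t.$$

By (4), $a_t\ge0$. The estimates are bounded, so $Q<\infty$. We first bound the movement in terms of $Q$ and then deduce that $Q\le2\Omega$.

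**1⁰. The metric.** The Hessian of $\omega$ is diagonal with entries $\max[1/x_j,\mu_j/x_j^2]$. It dominates the Hessians of $\sum_jx_j\ln x_j$ and of $-\sum_j\mu_j\ln x_j$. With $r_j=\ln(x'_j/x_j)$, this gives

$$V_x(x')\ge\sum_j(x_j'r_j-x_j'+x_j)\ge\sum_j\Big(\sqrt{x_j}-\sqrt{x'_j}\Big)^2,$$

$$V_x(x')\ge\sum_j\mu_j(e^{r_j}-1-r_j)\ge\tfrac13\sum_j\mu_j\min[1,r_j^2].$$

Hence

$$d^2(x,x')\le4V_x(x').\tag{10}$$

**2⁰. One step.** For every $x>0$,

$$V_{t+1}(x)-V_t(x)=\eta\langle\hat g_t,x-x_t\rangle+V_{t+1}(x_t).\tag{11}$$

Since $\ln\psi$ is 1-Lipschitz and $e^{|r|}-1-|r|\le2(\cosh r-1)$,

$$V_{t+1}(x_t)=\sum_j\int_{\theta_{t,j}}^{\theta_{t+1,j}}(\mu_j\psi(\theta)-x_{t,j})\,d\theta\le2\sum_jx_{t,j}\big(\cosh(\eta\hat g_{t,j})-1\big).$$

We have $|g_{t,j}|\le2$. By **[G]**, the conditional mean of $\cosh(\eta\hat g_{t,j})$ is at most $\cosh(2\eta)e^{\eta^2}\le e^{3\eta^2}\le1+4\eta^2$. Thus

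$$\mathbf EV_{t+1}(x_t)\le8\eta^2\,\mathbf ES_t.\tag{12}$$

The affine function $\ell_t(x)=\langle z_t,Bx\rangle-\langle y_t,\beta\rangle-\lambda_t$ has gradient $g_t$. Both $f$ and $\langle z_t,\cdot\rangle$ are 1-Lipschitz, so

$$\ell_t\le F,\qquad\ell_t(x_t)\ge f(w_t)-e_t\ge F(x_t)-2e_t.\tag{13}$$

Let $x$ be either a fixed positive vector or an iterate $x_i$ with $i\le t$. Then $\mathbf E\langle\xi_t,x-x_t\rangle=0$, and (11)–(13) give

$$\mathbf E[V_{t+1}(x)-V_t(x)]\le\eta\,\mathbf E[F(x)-F(x_t)]+c_t.\tag{14}$$

**3⁰. Comparison with a solution.** For $\|u\|_1\le1$, let

$$x^u=(1-1/T)[u_+;u_-]+\mu/T,$$

where $u_\pm$ are the positive and negative parts of $u$. Then $\mathbf 1^Tx^u\le1$ and $\|Cx^u-Du\|\le1/T$. We have $x_0=\mu$, $h(s)\le s\ln s$ for $s\ge1$, and $h(s)\le\ln(1/s)$ for $s\le1$. Therefore

$$V_0(x^u)=\omega(x^u)\le\ln(1/\min\nolimits_j\mu_j)+\ln T=\Omega-1.\tag{15}$$

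Let $x^\circ=x^u$ for an optimal $u$, so that $F(x^\circ)\le\mathrm{SV}+1/T$. Summing (14) and using $\eta\le1$,

$$\mathbf EV_t(x^\circ)+\eta\sum_{i<t}a_i\le Q,\qquad0\le t\le T.\tag{16}$$

The first bound in 1⁰ and the triangle inequality give $\sqrt{S_t}\le1+\sqrt{V_t(x^\circ)}$. Hence

$$\mathbf ES_t\le2+2Q\le4Q.\tag{17}$$

**4⁰. Comparison with earlier iterates.** Sum (14) with $x=x_i$ over steps $i,\dots,t-1$, and use $F\ge\mathrm{SV}$:

$$\mathbf EV_t(x_i)\le\eta(t-i)a_i+\sum_{i\le i'<t}c_{i'}.$$

Fix a window length $L$ and a window $(s,s+L]$ with $s\ge L$. For each $i$ with $s-L\le i<s$, the triangle inequality and (10) yield

$$\mathbf E\,d^2(x_s,x_{s+L})\le8\,\mathbf E[V_s(x_i)+V_{s+L}(x_i)]\le32\eta La_i+16\sum_{s-L\le i'<s+L}c_{i'}.$$

Average over these $L$ values of $i$ and sum over the windows. Each $a_i$ occurs at most once and each $c_{i'}$ at most twice. By (16), the total is at most $32Q+32Q$.

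For the first window, comparison with $x^\circ$ gives $\mathbf E\,d^2(x_0,x_L)\le16Q$. Thus, at every level,

$$\sum\mathbf E\,d^2(x_s,x_t)\le80Q.\tag{18}$$

**5⁰. Bounding $Q$.** The estimate $\zeta_t$ enters $w_{t'}$ exactly when $t\le t'<t+L(t)$. Hence

$$\sum_{t<T}e_t\le\sum_{0<t<T}L(t)\,\|\zeta_t-B(x_t-x_{t-L(t)})\|_+.$$

Apply **[E]**, and then the Cauchy–Schwarz inequality on each of the $J$ levels. By (17), the sum of $L\,\mathbf E(S_s+S_t)$ over the windows of one level is at most $8QT$. With (18),

$$\sum_{t<T}\mathbf Ee_t\le\tfrac1{18}\sqrt{8QT}\sqrt{80Q}\le\tfrac32Q\sqrt T.$$

Therefore

$$Q-\Omega\le3\eta\sqrt T\,Q+32\eta^2TQ=\Big(\frac14+\frac29\Big)Q\le\frac Q2.$$

So $Q\le2\Omega$, and (18) proves (i).

**6⁰. The residual.** By (4) and (16),

$$\eta T\,\mathbf E[\overline\phi(\hat u)-\mathrm{SV}]\le Q.$$

For the dual bound, let $u$ minimize $\langle\hat y,Du-\beta\rangle$ over the unit $\ell_1$ ball. Since $\mathbf 1^Tx^u\le1$, we have $\ell_t(x^u)\le\langle y_t,Du-\beta\rangle+1/T$. Sum (11) along the trajectory with $x=x^u$, and use (4), (13) and (15):

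$$\eta T[\mathrm{SV}-\underline\phi(\hat y)]\le\Omega+\sum_t\big[2\eta e_t+V_{t+1}(x_t)-\eta\langle\xi_t,x_t\rangle\big]+\Big[\max_j\eta\sum_t\xi_{t,j}\Big]_+.$$

By **[G]** and Jensen's inequality, the last term has mean at most $\ln(1+Ne^{\eta^2T})\le\Omega$. By (12), the other terms have total mean at most $Q$. Adding the primal and dual bounds,

$$\mathbf E\,\epsilon_{\rm sad}(\hat u,\hat y)\le\frac{2Q+\Omega}{\eta T}\le\frac{60\,\Omega}{\sqrt T}.\qquad\square$$

### A.3 Proof of Proposition 3.2

**1⁰. The conditions.** Condition **[G]** is trivial. For **[E]**, let $j_1,\dots,j_{kL}$ be the sampled indices and $r_l=\Delta_{j_l}/p_{j_l}$. By (7), $\mathbf Er_l^2\le8(S_s+S_t)d^2(x_s,x_t)$. Symmetrization and (2) give

$$\mathbf E\|\zeta_t-B\Delta\|_+\le\frac2{kL}\mathbf E\Big\|\sum_l\pm r_lB_{j_l}\Big\|_+\le\frac{2(\sqrt K+1)}{kL}\Big(\sum_l\mathbf Er_l^2\Big)^{1/2}\le\sqrt{\frac{128K(S_s+S_t)}{kL}}\;d(x_s,x_t).$$

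Since $128\cdot18^2<2^{16}$, this implies **[E]**. The estimates are bounded because $|\theta_{t,j}|\le2\eta T$.

**2⁰. The sketches.** We use the following bound of Achlioptas [1]. For a fixed $v$, the relation

$$\tfrac12\sum_{j\in I}v_j^2\le\Big\|\sum_{j\in I}G_jv_j\Big\|_2^2\le\tfrac32\sum_{j\in I}v_j^2\tag{19}$$

fails with probability at most $2e^{-q/24}$.

The ideal run is independent of the $G_j$. Let $\mathcal H$ be the event that (19) holds for all nodes $I$ and all window vectors of the ideal run. There are fewer than $4TN$ such pairs, so $\mathrm{Prob}\,\mathcal H\ge0.9$.

On $\mathcal H$, suppose the two runs agree before time $t$. Then their window vectors at time $t$ coincide. If $|v_j|\ge1/(8J)$, every node containing $j$ passes the test, so $j$ is found. The exact check at the leaves rejects all other indices. By induction, the runs agree throughout.

**3⁰. Cost of the searches.** On $\mathcal H$, a node that passes the test has $\sum_{j\in I}v_j^2\ge(8J)^{-2}/3$. A search therefore visits $\tilde O(1+\|v\|_2^2)$ nodes, at cost $\tilde O(m)$ each.

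For an idle $j$, Lemma 3.1(i) at times $s$ and $t-1$ gives $|v_j|\le\frac12+2\eta\le1$. Lemma 3.1(ii) then gives $|v_j|\le6\min[1,|\ln(x_{t,j}/x_{s,j})|]$. Since $\mu$ is uniform,

$$\|v\|_2^2\le36N\,d^2(x_s,x_t).$$

By Proposition 3.1(i), the searches contribute $\tilde O(m(T+N))$ to $\mathbf E[W1_{\mathcal H}]$.

**4⁰. Remaining costs.** By Lemma 3.1(iii) and Proposition 3.1(i), the ideal run makes $\tilde O(N)$ refreshes in expectation. A refresh removes the term of $j$ from every tree that contains it. The new term is inserted in a tree when that tree's current window ends, which may be immediately. This costs $\tilde O(m)$ per refresh. Building the trees costs $\tilde O(mN)$.

For sampling, keep the current $\bar x$ in a binary tree of partial sums. For each level, also keep its copy as of the start of the current window. At the end of a window, update the copy from the list of coordinates refreshed since it began. A draw from $\pi$ is a mixture of draws from two such trees. Including the evaluation of $\Delta_j$, it costs $\tilde O(m)$.

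There are $k\sum_tL(t)\le kJT$ draws, at total cost $\tilde O(KmT)$. Finally, $\hat u$ and the residual cost $O(mn)$. □

### A.4 Proof of Proposition 3.3

**1⁰. Condition [G].** The estimate is unbiased. A Bernoulli variable $X$ with mean $p$ satisfies

$$\mathbf Ee^{r(X-p)}\le e^{p(e^r-1-r)}\le e^{pr^2}\qquad\text{for }|r|\le1.$$

Multiplying over $i$ and using (8) gives **[G]**. Also $|\hat g_{t,j}|\le m+1$, so all iterates and estimates are bounded.

**2⁰. Condition [E].** Let $\pi'_j=\Delta_j^2/\pi_j$. Each average in row $i$ has mean $(C\Delta)_i$ and variance at most

$$\varsigma_i^2=\frac{(|C|\pi)_i\,(|C|\pi')_i}{kL}.$$

An absolute norm is monotone in the magnitudes of the coordinates, and the columns of $|C|$ have norm at most 1. For every $c>0$ we have $2\sqrt{kL}\,\varsigma\le c|C|\pi+c^{-1}|C|\pi'$ coordinatewise. Take norms, optimize in $c$ and use (7):

$$\|\varsigma\|^2\le\frac{(\mathbf 1^T\pi)(\mathbf 1^T\pi')}{kL}\le\frac{8(S_s+S_t)}{kL}\,d^2(x_s,x_t).$$

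Rows with $\varsigma_i=0$ are estimated exactly. In any other row, the median errs by more than $r\varsigma_i$ only if at least half of the averages do. For $r\ge4$, Chebyshev's inequality and a union bound over subsets bound this probability by $(2/r)^{q'}$.

So the largest ratio of a row's error to $\varsigma_i$ exceeds $r\ge4$ with probability at most $m(2/r)^{q'}\le4/r^2$. Its mean is at most 5. By monotonicity of the norm,

$$\mathbf E\|\zeta_t-B\Delta\|_+\le5\|\varsigma\|.$$

Since $200\cdot18^2<2^{16}$, this implies **[E]**.

**3⁰. Cost of the gradients.** We use a standard subset sampler (cf. [5]). Sort the nonzero entries of each row once by decreasing magnitude, and split them into blocks of sizes $1,2,4,\dots$. In each block, use geometric skips to propose positions independently with the block's largest probability. Accept a proposal with the ratio of its own probability to the largest one.

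In any block after the first, the expected number of proposals is at most twice the sum of the probabilities in the preceding block. Row $i$ therefore costs $O(\ln N+\sum_j|C_{ij}y_{t,i}|)$ in expectation. By (8), a gradient costs $\tilde O(m+N)$.

**4⁰. Remaining costs.** Checking **[R]** costs $O(N)$ per window. For each row, keep the numbers $|C_{ij}|\bar x_j$ in trees of partial sums, with copies as in A.3. A draw costs $\tilde O(1)$, and there are $\tilde O(mT)$ draws.

A refresh of $j$ costs $\tilde O(1+\mathrm{nnz}(C_j))$. By the choice of $\mu$, all refreshes together cost

$$\tilde O(N+\mathrm{nnz}(C))\sum\nolimits_j\mu_jn_j.$$

By Lemma 3.1(iii) and Proposition 3.1(i), the last sum has mean $\tilde O(1)$. Initialization and the final residual cost $\tilde O(\mathrm{nnz}(D)+m+n)$. □

### A.5 Proof of Theorem 4.1

**1⁰.** At the end of a stage, $\|Ax^R-b\|=\alpha R\,\overline\phi(\hat u)$. Since the computed residual is at most $\gamma$,

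$$\min_{\|x\|_1\le R}\|Ax-b\|=\alpha R\,\mathrm{SV}\ge\|Ax^R-b\|-\epsilon/2.$$

Hence every low radius is smaller than Opt. The initial $R_-$ is too, since $\alpha\,\mathrm{Opt}\ge\|b\|-\delta>\epsilon$. The output $x$ therefore satisfies

$$\|x\|_1\le R_-<\mathrm{Opt},\qquad\|Ax-b\|\le\delta+\epsilon/2+\alpha(R_+-R_-)\le\delta+\epsilon.$$

**2⁰.** Since $R_-<\mathrm{Opt}$ throughout, doubling takes at most $\log_2(1/\nu)+1$ stages. Bisection starts from an interval shorter than Opt and takes at most $\log_2(1/\nu)+2$ stages. This proves (ii).

**3⁰.** Every tested radius is below $2\,\mathrm{Opt}$, so $\gamma\ge\nu/4$. Also $\min_j\mu_j\ge1/(N(m+1))$. Thus $T=\tilde O(\nu^{-2})$, which gives the stated cost of a trial.

A trial can fail in three ways.

- The residual of the ideal run exceeds $\gamma$. By Proposition 3.1(ii) and Markov's inequality, this has probability at most $1/4$.
- The event $\mathcal H$ fails, in the implementation of Section 3.3. This has probability at most $0.1$.
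- The work limit is exceeded without such a failure. By Markov's inequality, this has probability at most $0.1$.

So each trial succeeds with conditional probability greater than $1/2$. This gives termination with probability 1. Together with (ii) and the Chernoff bound, it gives the number of trials in (iii). □

### A.6 Proof of Proposition 4.1

We keep the search of Section 4.1 and replace the trials. By 1⁰ and 2⁰ of A.5, it suffices that the $s$-th stage finds any radius $R\in[\mathrm{Opt},2\,\mathrm{Opt}]$ high with probability at least $1-\chi_s$, where $\chi_s=\chi/(2s^2)$.

**1⁰. The game.** Index the rows of a matrix $P$ by the pairs $(i,\pm)$, and its columns by the points $v\in\{0,\pm Re_1,\dots,\pm Re_n\}$. Its entries are $\pm(Av-b)_i-\delta$.

By (9) and the Cauchy–Schwarz inequality, $\|Ax_*\|_\infty\le\sigma$. The assumption on $\delta$ gives $\|b\|_\infty+\delta\le3\|Ax_*\|_\infty$. For all $R\le2\,\mathrm{Opt}$, the entries of $P$ are thus bounded in magnitude by

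$$M=\alpha R+\|b\|_\infty+\delta\le5\alpha\,\mathrm{Opt}.$$

If also $R\ge\mathrm{Opt}$, let the distribution $u$ put mass $|x_{*j}|/R$ on $\mathrm{sign}(x_{*j})Re_j$ and the rest on 0. Every row $r$ then satisfies

$$\sum\nolimits_vu_vP_{rv}\le0,\qquad\sum\nolimits_vu_vP_{rv}^2\le4\sigma^2+18\sigma^2=22\sigma^2.\tag{20}$$

**2⁰. The method.** Set

$$\kappa=\min\Big[\frac1{4M},\frac{\epsilon}{264\sigma^2}\Big],\qquad\Lambda=\ln\frac{2m(2n+1)}{\chi_s},\qquad T=\Big\lceil\frac{4\Lambda}{\kappa\epsilon}\Big\rceil,\qquad H_{rv}=\kappa P_{rv}+\kappa^2P_{rv}^2.$$

Start with unit weights on all rows and columns. At each of $T$ steps, independently draw a row $r_t$ and a column $v_t$ in proportion to the weights. Multiply the weight of each row $r$ by $1+H_{rv_t}$, and that of each column $v$ by $1-H_{r_tv}$. Return $x^R=T^{-1}\sum_tv_t$. Its residual is computed from the columns already read.

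**3⁰. Analysis.** Let $p$ and $p'$ be the current row and column distributions. A step multiplies the product of the two total weights by a factor with conditional mean $1-(p^THp')^2\le1$. By Markov's inequality, the final product is at most $e^\Lambda$ with probability $\ge1-\chi_s$.

For $|a|\le1/4$ we have $\ln(1+a+a^2)\ge a$ and $\ln(1-a-a^2)\ge-a-3a^2$. The logarithm of the total row weight is thus at least $\kappa T(\|Ax^R-b\|_\infty-\delta)$. The logarithm of the total column weight is at least the $u$-average of the logarithms of the column weights. By (20), this average is at least $-66\kappa^2\sigma^2T$. Hence, with probability $\ge1-\chi_s$,

$$\|Ax^R-b\|_\infty-\delta\le\frac\Lambda{\kappa T}+66\kappa\sigma^2\le\frac\epsilon2.$$

Finally, $T=O(\Lambda(\nu^{-1}+\sigma^2/\epsilon^2))$, and there are $O(\ln(2/\nu))$ stages. □
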